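\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\Cl}{\mathit{Cl}}

\title{Answer-Set Programming with Weight Constraints:\\
A Short Proof for Bounded Treewidth and Constraint-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pichler, R\"ummele, Szeider, and Woltran state that consistency of a program $\Pi$ with cardinality constraints can be decided in time $\bigO(2^{6w}w!\,k^{4w}\size{\Pi})$, given a tree decomposition of width $w$ and constraint bounds of at most $k$. We give a short proof, for arbitrary weights, that represents an answer set by a single word and needs a single recurrence. It yields the stated bound if no constraint occurs both as a head and in a body, and also if $k^2>2w$. For all other programs it yields the bound with $(2w+1)!$ in place of $w!$. Such a correction is needed: the original algorithm can reject consistent programs in which a constraint plays both roles, and the stated bound for all programs would refute the Primal Pathwidth Strong Exponential Time Hypothesis.
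\end{abstract}

\section{Introduction}

Weight constraints \cite{NSS} let an answer-set program speak directly about costs, capacities, and cardinalities. Deciding whether a \emph{program with weight constraints} (PWC) has an answer set is NP-complete, and so is the special case of \emph{programs with cardinality constraints} (PCCs). Pichler, R\"ummele, Szeider, and Woltran \cite{PRSW} studied this \emph{consistency problem} in terms of the treewidth $w$ of the incidence graph and the largest constraint bound $k$. Their central result \cite[Theorem~16]{PRSW} is the time bound
\begin{equation}\label{eq:old}
\bigO(2^{6w}\,w!\,k^{4w}\cdot\size{\Pi})
\end{equation}
for PCCs. There, as here, a tree decomposition is assumed to be given.

Their algorithm maintains records with eleven components, subject to ten conditions, over eight types of nodes. The aim of this paper is to remove most of this bookkeeping. We list atoms, rules, and constraints in the order in which they are derived, and treat everything that is not listed as coming last. Each vertex of the incidence graph can then check its part of the list by summing over its edges. The dynamic programming step no longer has to distinguish atoms, rules, and constraints.

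\paragraph{Main results of the paper.}
Call a constraint \emph{shared} if it is the head of some rule and also occurs in some body. Let $s\le w+1$ be the largest number of shared constraints in a bag.

\begin{itemize}
\item Consistency of PWCs, with binary weights and $w,k\ge1$, is decidable in time
\[
\bigO\bigl(46^{w}\,(w+s)!\,k^{\min(4w,\,2w+3)}\cdot\size{\Pi}\bigr).
\]
This implies \eqref{eq:old} if $s=0$ or $k^2>2w$. The proof consists of one proposition, one lemma, and a count. Its only outside ingredient is fast polynomial multiplication.

\item The same bound holds for credulous and skeptical reasoning. For fixed $w$ and $k$ it gives the linear-time theorem of \cite{PRSW} for all PWCs, without Courcelle's Theorem.

\item We do \emph{not} prove \eqref{eq:old} when constraints are shared and $k^2\le 2w$. The original proof does not cover shared constraints either, as a two-rule example shows. Moreover, under the Primal Pathwidth Strong Exponential Time Hypothesis (pw-SETH) \cite{Lampis}, the bound \eqref{eq:old} is false for PCCs with shared constraints and $k=2$. For these programs our dependence on $w$ is $2^{\bigO(w)}(w!)^2$, and under the same hypothesis the exponent $2$ is optimal.
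\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sect:background} fixes the notation. Section~\ref{sect:dp} contains the entire proof of the upper bound, and Section~\ref{sect:ext} draws its consequences. The counterexample and the lower bound are in Section~\ref{sect:hard}; the earlier sections do not depend on them. We compare with earlier work in Section~\ref{sect:disc} and conclude in Section~\ref{sect:concl}.

\section{Background}\label{sect:background}

\paragraph{Weight constraint programs.}
We use the definitions of \cite{PRSW}. A PWC $\Pi=(A,\mathcal C,\mathcal R)$ consists of atoms, constraints, and rules, and $\size{\Pi}$ is the length of its encoding. A constraint $c=(\Cl(c),l(c),u(c))$ has a set $\Cl(c)$ of weight literals $(a,j)$ or $(\neg a,j)$, with $a\in A$ and $j$ a positive integer, and integer bounds $0\le l(c)\le u(c)$. Missing bounds are read as $0$ and $\infty$. In a PCC all weights are $1$. We write $a\in\Cl(c)$ if $a$ occurs positively in $c$. A rule $r=(H(r),B(r))$ has a head $H(r)\in\mathcal C$ and a body $B(r)\subseteq\mathcal C$. It is a \emph{fact} if its body is empty.

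For $J\subseteq M\subseteq A$ put
\[
W(c,J,M)=\sum_{(a,j)\in\Cl(c),\ a\in J}j\;+\sum_{(\neg a,j)\in\Cl(c),\ a\notin M}j,
\qquad W(c,M)=W(c,M,M).
\]
Then $M\models c$ means $l(c)\le W(c,M)\le u(c)$, and $M\models\Pi$ means that $M$ satisfies the head of each rule whose body it satisfies.

\paragraph{Stable model semantics.}
Fix $M\subseteq A$. A set $J\subseteq M$ \emph{enables} $c$ if $l(c)\le W(c,J,M)$ and $W(c,M)\le u(c)$. It enables a body if it enables all its members. Enabling is monotone in $J$, and $M$ enables $c$ exactly if $M\models c$. The set $J$ is \emph{closed} if, whenever it enables $B(r)$, it contains all $a\in M$ with $a\in\Cl(H(r))$. This spells out that $J$ is a model of the reduct $\Pi^M$ of \cite{NSS,PRSW}. Accordingly, $M$ is an \emph{answer set} if $M\models\Pi$ and no proper subset of $M$ is closed.

\paragraph{Tree decompositions and constraint-width.}
The \emph{incidence graph} of $\Pi$ has vertex set $A\cup\mathcal C\cup\mathcal R$. It joins each constraint to the atoms it mentions and to the rules in which it occurs. A \emph{tree decomposition} of $\Pi$ is a rooted tree with a \emph{bag} $\chi(n)$ of vertices at each node $n$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its \emph{width} is the largest bag size minus one, and the least possible width is the \emph{treewidth}. As usual, decompositions have $\bigO(\size{\Pi})$ nodes. The \emph{constraint-width} of $\Pi$ is its largest finite bound.

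\section{Dynamic Programming Approach}\label{sect:dp}

Let $\Pi$ be a PWC of constraint-width at most $k$, given with a tree decomposition of width $w$, where $k,w\ge1$.

We give each vertex up to two \emph{letters}. An atom or a rule is its own letter. A constraint $c$ has a letter $c^b$ if it occurs in a body, and a letter $c^h$ if it is a head. A \emph{word} over a vertex set $X$ is a sequence, without repetitions, of some of the letters of $X$. By $L|_X$ we denote the word $L$ with all letters of vertices outside $X$ deleted. Given $L$, we write
\[
x<y\quad\text{if $x$ occurs in $L$, and $y$ occurs later or not at all.}
\]

\begin{definition}\label{def:der}
A word $L$ whose set of atoms is $M$ is a \emph{derivation} of $M$ if the following holds for all letters $a,c^b,r,c^h$ of $\Pi$:
\[
\begin{array}{llcl}
\textup{(D1)} & a\in L &\Rightarrow& c^h<a \text{ for some head $c$ with } a\in\Cl(c);\\
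\textup{(D2)} & c^b\in L &\Leftrightarrow& \{a\in A: a<c^b\} \text{ enables } c;\\
\textup{(D3)} & r\in L &\Leftrightarrow& c^b<r \text{ for all } c\in B(r);\\
\textup{(D4)} & c^h\in L &\Leftrightarrow& r<c^h \text{ for some $r$ with } H(r)=c;\\
\textup{(D5)} & c^h\in L &\Rightarrow& M\models c.
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop:der}
A set $M\subseteq A$ is an answer set if and only if it has a derivation.
\end{proposition}

\begin{proof}
Consider any word $L$ with atom set $J\subseteq M$ that satisfies (D2)--(D4) with respect to $M$. An absent letter is preceded by all of $L$. Hence (D2) and monotonicity show that $c^b\in L$ exactly if $J$ enables $c$. Then (D3) shows that $r\in L$ exactly if $J$ enables $B(r)$, and (D4) gives
\begin{equation}\label{eq:head}
c^h\in L\quad\Leftrightarrow\quad c\text{ is the head of a rule whose body $J$ enables.}
\end{equation}
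In particular, for $J=M$ condition (D5) is equivalent to $M\models\Pi$.

($\Rightarrow$) Start with the empty word and keep $M$ fixed. As long as some absent letter, other than an atom outside $M$, satisfies the right-hand side of its condition among (D1)--(D4), append it. Appending $y$, or anything after $y$, does not change $\{x:x<y\}$. So the final word satisfies (D1)--(D4). By \eqref{eq:head} its atom set $J$ is closed, since otherwise another atom could be appended. Thus $J=M$, and (D5) follows.

($\Leftarrow$) We have seen that $M\models\Pi$. Let $J'\subsetneq M$, and let $a$ be the first atom of the derivation outside $J'$. By (D1) and (D4) there is a rule $r<a$ with $a\in\Cl(H(r))$. By (D3) and (D2), the atoms before $r$ enable $B(r)$. They all lie in $J'$, so $J'$ is not closed.
\end{proof}

The \emph{test} of a vertex $v$ consists of the conditions of Definition~\ref{def:der} for its letters. Its outcome is determined by $L|_{\{v\}}$ and the following \emph{counters}, where $M$ is the atom set of $L$. Values above the cap are replaced by the cap, and a counter that refers to a letter which $v$ does not have is $0$.
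\[
\begin{array}{llc}
\text{vertex}&\text{counter}&\text{cap}\\\hline
\text{atom }a&\text{number of heads $c$ with $a\in\Cl(c)$ and $c^h<a$}&1\\
\text{rule }r&\text{number of $c\in B(r)$ for which $c^b<r$ fails}&1\\
\text{constraint }c&\text{number of $r$ with $H(r)=c$ and $r<c^h$}&1\\
&W(c,\{a:a<c^b\},M)&k\\
&W(c,M)&k+1
\end{array}
\]
Each counter of $v$ is a sum of nonnegative terms, one for each edge $e$ at $v$, and \emph{the term of $e$ depends only on $L|_e$}. Let $\gamma_F(L)$ be the vector of counters obtained by summing only over the edges in $F$, and let $\oplus$ be componentwise addition followed by capping. For disjoint $F$ and $F'$ we have $\gamma_{F\cup F'}(L)=\gamma_F(L)\oplus\gamma_{F'}(L)$.

Assign every edge to one node whose bag contains it. For a node $n$, let $E_n$ be the set of its edges. Let $F_n$ and $V_n$ be the unions of these edge sets and of the bags over the subtree rooted at $n$. Let $S_n$ be the intersection of $\chi(n)$ with the bag of the parent, with $S_n=\emptyset$ at the root.

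\begin{definition}
A \emph{partial solution} for $n$ is a word $L$ over $V_n$ such that all vertices in $V_n\setminus S_n$ pass their tests with $L$ and $\gamma_{F_n}(L)$. Its \emph{trace} is the pair $(L|_{S_n},\gamma_{F_n}(L)|_{S_n})$. The \emph{table} $\tau(n)$ is the set of these traces.
\end{definition}

The partial solutions for the root are exactly the derivations. So $\Pi$ is consistent if and only if the table of the root is nonempty.

\begin{lemma}\label{lem:rec}
Let $n$ have children $n_1,\dots,n_d$, where $d\ge0$. Then $\tau(n)$ consists of the pairs $(\lambda|_{S_n},\gamma|_{S_n})$ such that $\lambda$ is a word over $\chi(n)$,
\begin{equation}\label{eq:rec}
\gamma=\gamma_{E_n}(\lambda)\oplus\gamma_1\oplus\dots\oplus\gamma_d
\quad\text{with }(\lambda|_{S_{n_i}},\gamma_i)\in\tau(n_i)\text{ for all }i,
\end{equation}
and all vertices in $\chi(n)\setminus S_n$ pass their tests with $\lambda$ and $\gamma$. Here each $\gamma_i$ is extended by zeros to $\chi(n)$.
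\end{lemma}

\begin{proof}
In a tree decomposition, $V_{n_i}$ meets $\chi(n)\cup\bigcup_{j\ne i}V_{n_j}$ exactly in $S_{n_i}$. For a word $L$ over $V_n$, put $\lambda=L|_{\chi(n)}$ and $L_i=L|_{V_{n_i}}$. Then
\[
\gamma_{F_n}(L)=\gamma_{E_n}(\lambda)\oplus\gamma_{F_{n_1}}(L_1)\oplus\dots\oplus\gamma_{F_{n_d}}(L_d).
\]
On $V_{n_i}\setminus S_{n_i}$ only the summand of $L_i$ contributes, and on $\chi(n)\setminus S_{n_i}$ this summand vanishes. Hence $L$ is a partial solution if and only if every $L_i$ is one and the vertices in $\chi(n)\setminus S_n$ pass with $\lambda$ and the vector $\gamma$ that \eqref{eq:rec} forms from the traces of the $L_i$. The trace of $L$ is then $(\lambda|_{S_n},\gamma|_{S_n})$.

It remains to see that any words $\lambda$ over $\chi(n)$ and $L_i$ over $V_{n_i}$ with $L_i|_{S_{n_i}}=\lambda|_{S_{n_i}}$ are restrictions of a single word $L$. Start with $\lambda$ and merge in one $L_i$ at a time. The current word and $L_i$ have the forms $P_0z_1P_1\cdots z_tP_t$ and $Q_0z_1Q_1\cdots z_tQ_t$, where $z_1\cdots z_t=\lambda|_{S_{n_i}}$. The word $P_0Q_0z_1P_1Q_1\cdots z_tP_tQ_t$ restricts to both.
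\end{proof}

To evaluate \eqref{eq:rec} we use a standard fact. For $X,Y\subseteq\{0,\dots,N-1\}$, the set $\{x+y:x\in X,\ y\in Y\}$ can be computed in time $N(\log N)^{\bigO(1)}$, by multiplying the polynomials $\sum_{x\in X}z^x$ and $\sum_{y\in Y}z^y$ \cite{SS}.

\begin{theorem}\label{the:main}
Let $k,w\ge1$. Let $\Pi$ be a PWC of constraint-width at most $k$, given with a tree decomposition of width $w$ that has at most $s\le w+1$ shared constraints in each bag. Then consistency of $\Pi$ can be decided in time
\[
\bigO\bigl(46^{w}\,(w+s)!\,k^{\min(4w,\,2w+3)}\cdot\size{\Pi}\bigr).
\]
If $s=0$ or $k^2>2w$, this is $\bigO(2^{6w}w!\,k^{4w}\cdot\size{\Pi})$.
\end{theorem}

\begin{proof}
Assign each edge to the topmost bag containing it, and store with it the capped weights it carries. Then compute the tables bottom-up by Lemma~\ref{lem:rec}, indexing each table by its words. A bag has at most $w+s+1$ letters, hence at most $3(w+s+1)!$ words $\lambda$. For each $\lambda$, the set of vectors \eqref{eq:rec} is obtained by one addition of sets per child, capping after each addition.

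Write a counter vector as an integer in mixed radix, with radix $2\kappa+1$ for a counter with cap $\kappa$. Two vectors then add without carries, and all integers are below
\[
N=\bigl(3(2k+1)(2k+3)\bigr)^{w+1}\le(45k^2)^{w+1}.
\]
So an addition of sets takes time $N(\log N)^{\bigO(1)}$. The same holds for computing $\gamma_{E_n}(\lambda)$ and for capping, testing, and restricting all vectors. As $\log N=\bigO(w\log 2k)$, the total time is $\bigO(46^w(w+s)!\,k^{2w+3}\size{\Pi})$.

For $w\ge2$ we have $2w+3\le4w$, which gives the first bound. For $w=1$ the incidence graph is a forest, and we use a decomposition whose bags are edges or single vertices. Such a bag contains at most one constraint, so $N=135k^2$ suffices and the time is $\bigO(k^3\size{\Pi})$.

The last statement is clear for $s=0$ and for $w=1$. If $w\ge2$ and $k^2\ge2w+1$, it follows from $(w+s)!\le w!\,(2w+1)^{w+1}\le w!\,(2w+1)^3k^{2w-4}$.
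\end{proof}

\section{Extensions}\label{sect:ext}

\paragraph{Reasoning.}
Add the condition $a\in L$ to the test of an atom $a$. The algorithm then decides whether $a$ belongs to some answer set. With $a\notin L$ instead, it decides whether some answer set omits $a$. Thus Theorem~\ref{the:main} also holds for credulous and skeptical reasoning.

\paragraph{Bounded treewidth.}
For fixed $w$, a decomposition of width at most $w$, if one exists, can be found in linear time \cite{Bod}, and $(w+s)!$ is bounded by a constant. Hence consistency of \emph{all} PWCs of treewidth at most $w$ is decidable in time $\bigO(k^{4w}\size{\Pi})$. This is linear for bounded constraint-width, which is \cite[Theorem~3]{PRSW}. It is polynomial for PCCs and for unary weights, because a bound that exceeds the total weight of its constraint may be treated as that total plus one.

\section{Hardness with Shared Constraints}\label{sect:hard}

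We now explain why Theorem~\ref{the:main} involves $s$. The algorithm of \cite{PRSW} gives each constraint one position in its linear order, and a shared constraint may need two.

\begin{example}\label{ex:shared}
For an atom $x$, write $[x]=(\{(x,1)\},1,1)$. Let $c=[a]$ and $d=[b]$, and take the rules $r_1=(c,\emptyset)$ and $r_2=(d,\{c\})$. The only model is $\{a,b\}$. It is an answer set, with derivation $r_1\,c^h\,a\,c^b\,r_2\,d^h\,b$.

Consider a partial solution in the sense of \cite[Definition~6]{PRSW} at a root with empty bag. To derive $a$, condition~5 there puts $c$ before $a$. To derive $b$, conditions 5, 10, 9, and~6 make $c$ a derivation body constraint, so conditions 8 and~4 put $a$ before $c$. No such partial solution exists. Thus \cite[Proposition~7]{PRSW} fails for this program, and the algorithm rejects it.
\end{example}

No other algorithm is likely to restore \eqref{eq:old}. The \emph{primal graph} of a CNF formula joins variables that occur in a common clause, and a \emph{path decomposition} is a tree decomposition whose tree is a path. The pw-SETH \cite{Lampis} asserts that, for every $\delta>0$, 3-SAT cannot be solved in time $(2-\delta)^{q}|\varphi|^{\bigO(1)}$ on formulas $\varphi$ given with a path decomposition of the primal graph with bags of size at most $q$. This hypothesis is not affected by the recently announced refutations of the Exponential Time Hypothesis; see \cite{LV}.

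\begin{theorem}\label{the:lower}
Assume the pw-SETH and let $\varepsilon>0$. Then consistency of PCCs of treewidth $w$ and constraint-width at most $2$ cannot be decided in time $2^{\bigO(w)}(w!)^{2-\varepsilon}\size{\Pi}^{\bigO(1)}$, even if a tree decomposition of width $w$ is given.
\end{theorem}

\begin{proof}
Take $\varphi$ and $q$ as above. Choose for each clause a bag containing its variables, number the clauses in the order of these bags, and let $X_j$ be the bag of clause $j$. Color the variables greedily along the path with $q$ colors, so that no bag repeats a color. Fix a constant $p$, and split the colors, and with them the variables, into $p$ \emph{groups} of at most $\lceil q/p\rceil$ colors.

An \emph{option} of clause $j$ is an assignment that satisfies the clause and is defined on those variables of $X_j$ whose group the clause meets. A \emph{link} is a triple $(g,i,j)$, where its \emph{ends} $i<j$ are consecutive among the clauses meeting group $g$. The variables of the link are those of $g$ in $X_i\cap X_j$. Every variable lies in an interval of bags. Hence $\varphi$ is satisfiable if and only if one option per clause can be selected so that the two ends of every link agree on its variables.

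We build a PCC $\Pi$. For each clause $j$ we take an atom $y_{j,\alpha}$ for every option $\alpha$, and a fact whose head $d_j$ contains these atoms positively and has both bounds $1$.

Let $m$ be least with $(m!)^4\ge2^{\lceil q/p\rceil}$. Every link $(g,i,j)$ gets its own atoms $a_t,b_t$ for $1\le t\le2m$, the constraints
\[
c_t=(\{(a_t,1),(b_t,1)\},1,2),\qquad f_t=(\{(\neg b_t,1)\},0,0),\qquad [a_t],\qquad[b_t],
\]
and the facts $(f_t,\emptyset)$. These facts force $b_t$ to be true without deriving it. We call the $4m$ constraints $c_t$ and $[b_t]$ \emph{tokens}. End $i$ owns the tokens with odd $t$, and end $j$ owns the others. A \emph{code} is an ordering of the tokens in which all $c_t$ come first and the owners alternate, starting with $i$. There are $(m!)^4$ codes, so we can give distinct codes to the assignments of the variables of the link. Each option of either end thereby receives a code.

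For each end $e$ of the link, each option $\alpha$ of $e$, and each token $x$ owned by $e$, we add a \emph{rule for $x$}. Its head is $[a_t]$ if $x=c_t$, and $c_t$ if $x=[b_t]$. Its body consists of $[y_{e,\alpha}]$ and the tokens of the other end that precede $x$ in the code of $\alpha$.

\smallskip
\emph{Claim 1. If $\varphi$ is satisfiable, then $\Pi$ is consistent.}
Select options that agree on all links. Let $M$ consist of their atoms $y_{j,\alpha}$ and all atoms $a_t,b_t$. Then $M$ satisfies every head. A closed set $J\subseteq M$ contains the selected atoms $y_{j,\alpha}$. By induction along the common code of a link, $J$ enables the body of the selected rule for each token, so it contains the atoms of that rule's head and enables the token. Hence $J=M$.

\smallskip
\emph{Claim 2. If $\Pi$ is consistent, then $\varphi$ is satisfiable.}
An answer set $M$ selects one option per clause and contains all $b_t$. Suppose that the two selected codes of some link differ, first at position $\ell$. Then $\ell<4m$. Let $\sigma$ be the code of the end that owns position $\ell$, let $\sigma'$ be the other code, and put $Q=\{\sigma(1),\dots,\sigma(\ell)\}$.

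Every token $x\notin Q$ is preceded, in its owner's code, by a token of the other end that is also outside $Q$. Indeed, take $\sigma(\ell+1)$ if that code is $\sigma$, and $\sigma'(\ell)$ if it is $\sigma'$.

Obtain $J$ from $M$ by removing $a_t$ whenever $c_t\notin Q$, and $b_t$ whenever $[b_t]\notin Q$. As $Q$ is a prefix of a code, $c_t\notin Q$ implies $[b_t]\notin Q$. This has two consequences: $J$ enables no token of this link outside $Q$, and every rule whose head contains a removed atom positively is a rule for such a token. The body of such a rule is not enabled by $J$, because either its option is not selected or it contains a token outside $Q$. So $J$ is closed. But $\sigma(4m)$ is some $[b_t]\notin Q$, so $J\ne M$, a contradiction.

\smallskip
\emph{Claim 3. $\Pi$ has a tree decomposition of width at most $w:=2m(p+21)+4$.}
In each link, give $a_t$ and $[a_t]$ to the end that owns $c_t$. Give $b_t$, $[b_t]$, $f_t$, and $(f_t,\emptyset)$ to the other end. Each end receives $6m$ vertices, and a clause is an end of at most six links.

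Take a path with one node per clause. The bag of $j$ contains $d_j$, its fact, the vertices given to $j$, and the constraints $c_t$ of all links $(g,i,i')$ with $i\le j\le i'$. There are at most $p+3$ such links, so the bag has at most $2+36m+2m(p+3)$ vertices. For each option $\alpha$ of $j$, attach a child whose bag additionally contains $y_{j,\alpha}$ and $[y_{j,\alpha}]$. This bag contains all neighbors of the rules of this option. For each of these rules, attach to it a child that adds the rule. This proves the claim.

\smallskip
To make the treewidth exactly $w$, add $w$ fresh atoms and $w$ distinct constraints with bounds $0$ and $1$, each of which mentions all these atoms and occurs in no rule. This adds a component $K_{w,w}$, of treewidth $w$, and does not affect consistency.

The construction takes time $2^{\bigO(q/p)}|\varphi|^{\bigO(1)}$, since a clause has at most $2^{3\lceil q/p\rceil}$ options. For fixed $p$ and $q\to\infty$ we have $4m\log_2m=(1+o(1))\,q/p$. Hence $w=o(q)$ and
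\[
\log_2 w!=(1+o(1))\,(1+21/p)\,q/2 .
\]
An algorithm as in the statement, where we may assume $\varepsilon\le1$, would therefore decide $\varphi$ in time $2^{\beta q}|\varphi|^{\bigO(1)}$ with $\beta=1-\varepsilon/2+\bigO(1/p)+o(1)$. For large $p$ this contradicts the pw-SETH.
\end{proof}

For $k=2$ the bound \eqref{eq:old} is $\bigO(2^{10w}w!\,\size{\Pi})$, which Theorem~\ref{the:lower} excludes under the pw-SETH. Theorem~\ref{the:main} gives $2^{\bigO(w)}(w!)^2\size{\Pi}$, because $(2w+1)!\le(2w+1)\,4^w(w!)^2$.

\section{Discussion}\label{sect:disc}

The closest earlier work is \cite{PRSW} itself. From it we take the joint ordering of atoms, rules, and constraints, and the two weight counters per constraint. Describing answer sets by orderings goes back to Fages \cite{Fages}. Janhunen \cite{Jan06} numbers rules as well as atoms, and versions for weight constraints and aggregates are due to Liu \cite{Liu} and Janhunen \cite{Jan23}. Proposition~\ref{prop:der} is a variant of these results, proved here from the definition, whereas \cite{PRSW} starts by quoting Liu's characterization.

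The simplification has two sources. First, a derivation lists every rule that applies and every body constraint that holds. The word alone therefore determines what is true, what is used, and when, and the separate derivation witness of \cite{PRSW} disappears. Second, all remaining information is a sum over edges, and each edge is charged to one node. This removes the corrections for double counting, the normalized decompositions, and the case distinction by node type. Lemma~\ref{lem:rec} replaces the transition rules together with their soundness and completeness theorems.

Later algorithms address different settings. Fichte, Hecher, Morak, and Woltran \cite{FHMW} allow disjunction alongside weight rules, in time double exponential in the treewidth. Fichte and Hecher \cite{FH} and Hecher \cite{Hec22} use orderings local to bags for normal and head-cycle-free programs. They work with the primal graph and without weight constraints.

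Fast convolution is a standard tool on tree decompositions; see van Rooij \cite{vR}. We need it only for the precise time bound: adding all pairs of vectors directly gives $2^{\bigO(w)}(w+s)!\,k^{4w+4}\size{\Pi}$. In Theorem~\ref{the:lower}, the idea of encoding assignments by derivation orders is taken from Hecher \cite{Hec23}, and the grouping of variables from Lokshtanov, Marx, and Saurabh \cite{LMS}. What we add is that a shared constraint carries two positions of such an order.

\section{Conclusion}\label{sect:concl}

One word and one recurrence suffice to show that weight constraint programs of bounded treewidth and constraint-width are tractable. They give the time bound of Pichler et al.\ when no constraint is shared or $k^2>2w$, and in general the bound with $(2w+1)!$ in place of $w!$. Under the pw-SETH the resulting exponent of $w!$ cannot be lowered. We leave open whether the exponent $2w+\bigO(1)$ of $k$ is optimal.

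\end{document}
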